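\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\newtheorem{RC}{R}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Sharp Limits of Uniform Bias Reduction and the Price of Non-negativity under the Ewens Sampling Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the bias in estimating the expected number of population uniques can be reduced, uniformly in the parameter of the Ewens sampling formula, when $n$ of $N$ individuals are sampled. The least worst-case relative bias is found in closed form. As $n\to\infty$ and $n/N\to0$, it vanishes if and only if $n\gg N^{1/3}$, whereas non-negative estimators need $n\gg N^{1/2}$. In the latter range, their least relative bias is $\exp\{-(4+o(1))n^2/N\}$, and an efficient estimator attains this rate. Replacing $4$ with a constant $b>4$ raises the least worst-case variance to $N^2\exp[\{b(b-4)/2+o(1)\}n^2/N]$. If instead $n/N\to f\in(0,1)$, non-negativity costs an exponential factor in the bias below a critical sampling fraction $f_*\approx0.216$, and nothing above it.
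\end{abstract}

{\bf Keywords:} Bias--Variance Trade-off, Ewens Distribution, Minimax Bias, Population Unique.

\section{Introduction}

The Ewens sampling formula (Ewens, 1972) describes how $N$ exchangeable individuals are divided into types. Let $S_i$ be the number of types with exactly $i$ members. For a parameter $\theta>0$,
\[
P(S_1=s_1,\ldots,S_N=s_N)=\frac{N!}{\theta(\theta+1)\cdots(\theta+N-1)}\prod_{j=1}^N\frac{\theta^{s_j}}{j^{s_j}s_j!},\qquad \sum_j js_j=N.
\]
A simple random sample of size $n<N$ obeys the same law with $n$ in place of $N$ (Kingman, 1978), and the number $K_n$ of types in the sample is sufficient. The quantity to be estimated is (Watterson, 1974)
\[
R_i=E[S_i]=\frac{\theta}{i}\prod_{l=1}^i\frac{N-l+1}{\theta+N-l}.
\]
The main case is $R_1$, the expected number of population uniques.

Hirose and Mano (2021) constructed estimators of $R_i$ that imitate a uniformly minimum variance unbiased estimator. For bounded $\theta$, their bias is $o((\log n)^{-2})$ and their mean squared error asymptotically matches the Cram\'er--Rao bound. In their simulations, the additive bias correction gave negative estimates when $\theta$ was large relative to $n$, and they left the case of growing $\theta$ for future work. This case matters in disclosure control, because the proportion $R_1/N=\theta/(\theta+N-1)$ is appreciable only when $\theta$ is at least of order $N$.

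These observations lead to two questions. How small can the bias be made for all $\theta$ at once? At what point does bias reduction force negative estimates? For an estimator $T$, define
\[
B_i(T)=\sup_{\theta>0}\left|\frac{E[T]}{R_i}-1\right|,\qquad
\beta_i=\inf_T B_i(T),\qquad \beta_i^+=\inf_{T\ge0}B_i(T).
\]
The zero estimator shows that $\beta_i\le\beta_i^+\le1$. For $R_1$, as $n\to\infty$, we obtain the following answers.

\begin{center}
\begin{tabular}{lll}
\hline
Sample size & $\beta_1$ & $\beta_1^+$\\ \hline
$n\ll N^{1/3}$ & $\to1$ & $\to1$\\
$N^{1/3}\ll n\ll N^{1/2}$ & $\exp\{-(\frac43+o(1))\sqrt{n^3/N}\}$ & $\to1$\\
$N^{1/2}\ll n\ll N$ & $\exp\{-(\frac43+o(1))\sqrt{n^3/N}\}$ & $\exp\{-(4+o(1))n^2/N\}$\\
$n/N\to f\in(0,f_*)$ & $\exp\{-(\alpha(f)+o(1))n\}$ & $\ge e^{cn}\beta_1$\\
$n/N\to f\in(f_*,1)$ & $\exp\{-(\alpha(f)+o(1))n\}$ & $=\beta_1$\\ \hline
\end{tabular}
\end{center}

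\noindent Here $\alpha$ and $f_*\approx0.216$ are defined in Section 3.4, and $c>0$ depends on $f$. The first three entries of the last column hold for every fixed $i$. For $n\ll N$, we also find the exponential growth rate of the least variance when the prescribed bias lies well between $\beta_1$ and $\beta_1^+$.

It is classical that $\theta$ has no unbiased estimator, while certain rational functions of $\theta$ do (Ewens, 1972; see also Huillet and Paroissin, 2008). Tsukuda (2017) studied the maximum likelihood estimator for growing $\theta$. Camerlenghi et al.\ (2019) bounded the minimax squared error for disclosure risk in a nonparametric model. Outside this setting, minimum-bias estimation goes back to Sirazhdinov (1956), and Hoeffding (1984) examined the conflict between unbiasedness and range preservation. Doss and Sethuraman (1989) showed that removing an unavoidable bias makes the variance diverge, and Derumigny and Schmidt-Hieber (2023) gave general quantitative trade-offs. We know of no earlier sharp bound, uniform in $\theta$, on the bias in estimating $R_i$.

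Several of our tools are borrowed. The extremal function in Section 2 is the classical Chebyshev--Markov fraction (Borwein and Erd\'elyi, 1995), and Wu and Yang (2019) used Chebyshev polynomials in a similar role for support size estimation. Three-lines and two-constants arguments were used to balance bias against variance by Polyanskiy et al.\ (2017), Polyanskiy and Wu (2019), Eriksson (2026), and Lu (2026). The last of these also symmetrizes an extremal exponential into a hyperbolic cosine. What is added here is a deformation of the Chebyshev--Markov fraction that meets the lower bound with the exact constant in the exponent, together with pointwise control of the resulting estimator.

Section 2 treats unrestricted estimators, and Section 3 treats non-negativity and variance. Section 4 applies the results to disclosure control, and Section 5 concludes. The regularity conditions and all proofs are in the appendix. Condition R1, assumed throughout, is that $i$ is fixed and $i<n\le N-i$. Condition R2 is that $n\to\infty$ and $n/N\to0$.

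\section{Least Bias of Unrestricted Estimators}

We use the parameter $t=(N-1)/\theta$ and the statistic $D=n-K_n$. Put $m=n-1$ and
\[
a_j=\frac{j}{N-1},\qquad Q(t)=\prod_{j=1}^m(1+a_jt)=\sum_{d=0}^m q_dt^d,\qquad L=\sum_{j=1}^ma_j=\frac{n(n-1)}{2(N-1)}.
\]
Then $P_t(D=d)=q_dt^d/Q(t)$, so that $D$ is distributed as a sum of independent Bernoulli variables with means $a_jt/(1+a_jt)$. Its variance
\[
g=g(t)=\sum_{j=1}^m\frac{a_jt}{(1+a_jt)^2}=\sum_{j=1}^m\frac{\theta j}{(\theta+j)^2}
\]
is the Fisher information for $\log\theta$. The estimand becomes
\[
R_i(t)=\frac{\lambda_it^{i-1}}{\Pi(t)},\qquad \Pi(t)=\prod_{l=1}^i(t+y_l),\qquad y_l=\frac{N-1}{N-l},\qquad \lambda_i=\frac{N(N-1)}{i(N-i)}.
\]

Call a real polynomial $r=\sum r_dt^d$ a {\it residual} if $\deg r\le m$ and $\Pi$ divides $Q-r$. By sufficiency, $Q(t)E_t[T]$ is a polynomial. Suppose that $B_i(T)<\infty$. Boundedness as $t\to0$ and $t\to\infty$ then gives
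\begin{equation}\label{h}
h(t)\equiv1-\frac{E_t[T]}{R_i(t)}=\frac{r(t)}{Q(t)}
\end{equation}
for a residual $r$. In particular $h(-1)=1$, so no estimator is unbiased. Conversely, every residual arises in \eqref{h} from the estimator
\begin{equation}\label{Tr}
T_r=\lambda_i\,\frac{p_{D-i+1}}{q_D},\qquad\text{where }\ p(t)=\sum_dp_dt^d=\frac{Q(t)-r(t)}{\Pi(t)}
\end{equation}
and $p_d=0$ outside $0\le d\le m-i$. For $i=1$, this is
\[
T_r=\frac{N}{q_D}\sum_{d=0}^D(-1)^{D-d}(q_d-r_d).
\]

\begin{thm}\label{t1}
Let $A^*=2\sum_{j=1}^m\artanh\sqrt{a_j}$. Under R1, $\beta_i\ge1/\cosh A^*$. For $i=1$ equality holds, and it is attained by $T_{r^*}$, where
\[
r^*(-w^2)=\frac{\prod_{j=1}^m(1+\sqrt{a_j}\,w)^2+\prod_{j=1}^m(1-\sqrt{a_j}\,w)^2}{2\cosh A^*}.
\]
\end{thm}
\noindent The proof is in Appendix B.1. Under R2 we have $A^*\sim\frac43\sqrt{n^3/N}$, which gives the threshold $N^{1/3}$.

\section{The Price of Bias Reduction}

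\subsection{A finite-sample lower bound}

We measure the size of negative estimates by $\nu(T)=\sup_\theta E[\max(-T,0)]/N$. For $1<Y<a_m^{-1/2}$, put
\[
\Xi(Y)=\prod_{j=1}^m\frac{1+a_jY^2}{1-a_jY^2}.
\]

\begin{thm}\label{t2}
Under R1, suppose that $B_i(T)\le\beta\le1$, and let $A=\arcosh(1/\beta)$. The following hold for every $1<Y<a_m^{-1/2}$.

(i) If $T\ge0$, then $\beta\sinh(YA)\le1+(1+\beta)\,\Xi(Y)$.

(ii) In general, $1+\nu(T)\ge c\,\beta e^{YA}/\{Y^2\,\Xi(Y)\}$, where $c>0$ depends only on $i$.
\end{thm}
\noindent The proof is in Appendix B.2.

\subsection{Least bias of non-negative estimators}

We call a sequence of estimators of $R_1$ {\it efficient} if
\[
E[(T-R_1)^2]\sim\frac{(\theta\,\partial_\theta R_1)^2}{g}
\]
along every sequence of parameters for which $g\to\infty$. The right-hand side is the Cram\'er--Rao bound. The sequences concerned are those with $\theta\log n\to\infty$ and $\theta/n^2\to0$, so they include fixed $\theta$.

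\begin{thm}\label{t3}
Under R1 and R2, the following hold.

(i) If $n^2/N\to0$, then $\beta_i^+\to1$. If $n^2/N$ is bounded, then $\liminf\beta_i^+>0$.

(ii) If $n^2/N\to\infty$, then
\[
\beta_i^+=\exp\left\{-(4+o(1))\frac{n^2}{N}\right\}.
\]
For $i=1$, this rate is attained by efficient estimators with values in $[0,N]$.
\end{thm}
\noindent The proof is in Appendix B.3.

The estimators are explicit. Given $\gamma>0$ and $\varepsilon\in(0,1)$, let $k=\lceil\varepsilon n\rceil$, and define polynomials $F$ and $V$ by
\begin{equation}\label{V}
F(w)=\prod_{j=k+1}^m\{1+2\gamma a_jw-(1-2\gamma^2a_j)a_jw^2\},\qquad V(-w^2)=\frac{F(w)+F(-w)}2 .
\end{equation}
Each factor of $F$ moves from $1-a_jw^2$ at $\gamma=0$ to the Chebyshev--Markov factor $(1+\sqrt{a_j}\,w)^2$ at $\gamma=a_j^{-1/2}$. For $i=1$, we use \eqref{Tr} with
\begin{equation}\label{r1}
r(t)=Q(-1)V(t)/V(-1),
\end{equation}
taking $\gamma$ slightly below $4$ and $\varepsilon$ small.

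\subsection{Least variance below the non-negative limit}

By Theorem \ref{t1}, a bias far smaller than $\beta_1^+$ is possible. The next theorem gives its cost.

\begin{thm}\label{t4}
Assume R1 and R2. Let $\beta\in(0,1)$ depend on $n$ and be bounded away from one. Put
\[
A=\arcosh(1/\beta),\qquad J=\frac{A^2}{8L}-A.
\]
Suppose that $\liminf A/(8L)>1$, $A=o(A^*)$, and $J\to\infty$. Then the infimum over $\{T:B_1(T)\le\beta\}$ of each of
\[
\nu(T),\qquad \sup_\theta\frac{\sqrt{\Var(T)}}N,\qquad \frac{\max|T|}N
\]
is $\exp\{(1+o(1))J\}$. The lower bounds remain valid with $B_i$ in place of $B_1$.
\end{thm}
\noindent The proof is in Appendix B.4. Substituting $L\sim n^2/(2N)$ gives two special cases.

\begin{coro}\label{c1}
Assume R1 and R2, and let $\mathscr V(\beta)=\inf\{\sup_\theta\Var(T):B_1(T)\le\beta\}$.

(i) If $n^2/N\to\infty$ and $b>4$ is fixed, then
\[
\mathscr V(e^{-bn^2/N})=N^2\exp\left[\left\{\frac{b(b-4)}2+o(1)\right\}\frac{n^2}N\right].
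\]

(ii) If $N^{1/3}\ll n\ll N^{1/2}$ and $\beta\in(0,1)$ is fixed, then
\[
\mathscr V(\beta)=N^2\exp\left[\left\{\frac{\arcosh^2(1/\beta)}2+o(1)\right\}\frac N{n^2}\right].
\]
\end{coro}

The transition at $b=4$ is therefore abrupt. For $b<4$, the relative bias $e^{-bn^2/N}$ is compatible with efficiency and with the natural range $[0,N]$. For $b>4$, the expected negative part of the estimate exceeds the population size by an exponential factor at some $\theta$.

\subsection{A critical sampling fraction}

Suppose now that $n/N\to f\in(0,1)$. Then
\[
\frac{A^*}n\to\alpha(f)\equiv2\int_0^1\artanh\sqrt{fs}\,ds=\frac2f\left\{\sqrt f-(1-f)\artanh\sqrt f\right\},
\]
and $\alpha$ increases strictly from $0$ to $2$. Define
\[
\psi(x)=\int_0^1\log\frac{(1+x\sqrt s)^2}{1+x^2s}\,ds,\qquad \kappa=\max_{x>0}\psi(x)\in(0,\log2).
\]
Let $f_*$ be the unique solution of $\alpha(f_*)=\kappa$. Numerically, $\kappa\approx0.649$ and $f_*\approx0.216$.

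\begin{thm}\label{t5}
Let $i=1$, $n\to\infty$, and $n/N\to f\in(0,1)$.

(i) If $f>f_*$, then $T_{r^*}$ is efficient and takes values in $[0,N]$ for large $n$. In particular, $\beta_1^+=\beta_1=1/\cosh A^*$ for large $n$.

(ii) If $f<f_*$, then there is $c>0$ such that $\beta_1^+\ge e^{cn}\beta_1$ for large $n$.
\end{thm}
\noindent The proof is in Appendix B.5.

\begin{remark}\label{rem}
The constant $4$ in Theorem \ref{t3} is not caused by extreme values of $\theta$ or by the use of relative bias. For every $b>4$ there is $K<\infty$ with the following property. Under R2 with $n^2/N\to\infty$, and for large $n$, every estimator with values in $[0,N]$ satisfies $|E[T]-R_1|\ge Ne^{-bn^2/N}$ at some $\theta$ with $K^{-1}\le\theta/(N-1)\le K$. See Appendix B.6.
\end{remark}

\section{Application to disclosure control}

In a table made from microdata, $S_1$ counts the individuals who are alone in their population cell. If $T$ is used to predict $S_1$, its prediction bias is $E[T-S_1]=E[T]-R_1$. The number of population uniques that appear in the sample has mean $(n/N)R_1$. Our results on relative bias therefore apply to both measures of risk.

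Table \ref{tab} evaluates the finite-sample bounds at the sizes simulated by Hirose and Mano (2021). The worst case is taken over all $\theta$, including values beyond their grid $\theta\le900$. With $n=20$, no correction of any kind keeps the relative bias below $57\%$. With $n=100$, the bias can be almost eliminated, but every non-negative estimator retains a worst-case relative bias of at least $3.5\%$.

\begin{table}[h]
\centering
\begin{tabular}{rccc}
\hline
$n$ & $\beta_1$ (Theorem \ref{t1}) & Lower bound on $\beta_1^+$ (Theorem \ref{t2}) & $Y$\\ \hline
$20$ & $0.578$ & $0.87$ & $10$\\
$100$ & $3.5\times10^{-6}$ & $0.035$ & $2$\\
$1000$ & $3\times10^{-187}$ & $10^{-179}$ & $2$\\ \hline
\end{tabular}
\caption{Least worst-case relative bias for $N=10^4$.}\label{tab}
\end{table}

\section{Conclusion and Discussion}

For small sampling fractions, uniform bias reduction for $R_1$ becomes possible at $n\asymp N^{1/3}$. It becomes compatible with non-negativity only at $n\asymp N^{1/2}$. Beyond that point, the relative bias can be lowered to $\exp\{-(4+o(1))n^2/N\}$ without first-order loss of efficiency, and any larger constant in the exponent makes the variance explode.

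Some cases remain open. We have not determined the exponential rate of $\beta_1^+$ for $0<f\le f_*$, the exact value of $\beta_i$ for $i\ge2$, or the least variance when $A$ is comparable to $A^*$. Our efficiency statements concern $R_1$ and are of first order only.

\appendix
\def\thesection{Appendix \Alph{section}}
\def\thesubsection{\Alph{section}.\arabic{subsection}}

\section{Regularity conditions and related results}

\begin{RC}
The integer $i\ge1$ is fixed, and $i<n\le N-i$.
\end{RC}
\begin{RC}
$n\to\infty$ and $n/N\to0$.
\end{RC}

The letters $C$ and $c$ denote positive constants that may depend on $i$ and on quantities declared fixed. Under R1, we have $1=y_1<\cdots<y_i\le2$ and $a_my_i<1$. Under R2, we have $a_m\to0$ and $(1+L)(y_i-1)\to0$.

Let $\mu(t)=E_t[D]$. The Bernoulli representation gives
\begin{equation}\label{mu}
\frac{d\mu}{d\log t}=g,\qquad \left|\frac{d\log g}{d\log t}\right|\le1,\qquad g\le\min(\mu,m-\mu),\qquad \mu\le Lt.
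\end{equation}
Put $\tau_d=q_{d-1}/q_d$ for $1\le d\le m$, with $\tau_0=0$ and $\tau_{m+1}=\infty$. By Newton's inequalities, the sequence $d!\,q_d$ is log-concave, and hence $\tau_d$ is increasing. We have $\tau_1=1/L$ and $\tau_m=\sum_ja_j^{-1}\ge1$.

\begin{lem}\label{l1}
The following hold.

(i) $d-1\le\mu(\tau_d)\le d$ for $1\le d\le m$.

(ii) If $0\le d<m$ and $\tau=\tau_{d+1}$, then $Q(\tau)\tau^{-d}\le6q_d\sqrt{1+g(\tau)}$.

(iii) $\tau_{d+1}\le e^9\tau_d$ for $1\le d<m$.
\end{lem}

Write $Q=p^0\Pi+r^0$ with $\deg r^0<i$. The next lemma shows that $T_{r^0}$ is non-negative, with a quantitative margin.

\begin{lem}\label{l2}
Under R1, $p^0_d\ge c\,q_d(1+\tau_{d+1})^{-i}$ for $0\le d\le m-i$. If $i=1$, then $u_d=p_d^0/q_d$ satisfies
\begin{equation}\label{sand}
\frac1{1+\tau_{d+1}}\le u_d\le\frac1{1+\tau_d}\qquad(0\le d\le m).
\end{equation}
\end{lem}

\begin{lem}\label{l3}
Assume R1, and either $i=1$ or R2 with $n$ large. Let $r$ be a residual such that
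\begin{equation}\label{H}
|r(t)-r^0(t)|\le\delta\,\frac{Q(|t|)}{1+g(|t|)}\qquad(t\in\mathbb C).
\end{equation}

(i) With $C$ depending only on $i$, the coefficients in \eqref{Tr} satisfy
\[
|p_d-p^0_d|\le\frac{C\delta(1+L)^i}{\sqrt{1+g(\tau_{d+1})}}\,p_d^0\qquad(0\le d\le m-i).
\]

(ii) If $L\to\infty$ and $\delta L^{i+1}\to0$, then $T_r\ge0$ for large $n$. If, in addition, $i=1$ and $r(0)\ge0$, then $T_r\le N$ for large $n$ and $T_r$ is efficient.
\end{lem}

For the construction \eqref{V}, write $Q=Q_0Q_1$ and $L=L_0+L_1$, where the subscript $0$ refers to $j\le k$ and the subscript $1$ to $j>k$. Fix $\varepsilon$ and let $n\to\infty$. Then $L_0\sim\varepsilon^2L$ and $L_1\sim(1-\varepsilon^2)L$. The sum of the $a_j$, $j\le k$, over each residue class modulo $i$ is asymptotic to $L_0/i$. Hence, for large $n$,
\begin{equation}\label{Q0}
Q_0(\tau)\ge c(1+L\tau)^i\ge c(1+L\tau)^{i-1}\{1+g(\tau)\}\qquad(\tau\ge0).
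\end{equation}

\begin{lem}\label{l4}
Suppose that $\eta=2\gamma^2a_m<1$. The following hold.

(i) $|V(t)|\le Q_1(t)$ for $t\ge0$.

(ii) $|V(t)|\le Q_1(|t|)\exp[\gamma^2L_1/\{2(1-\eta)\}]$ for $t\in\mathbb C$.

(iii) The functions $\tilde F(w)=F(w)/Q_1(-w^2)$ and $v(x)=V(-x)/Q_1(-x)$ have non-negative Taylor coefficients at zero, and $v(1)\ge\cosh(2\gamma L_1)$.
\end{lem}
\noindent The lemmas are proved in Appendix C.

\section{Proof of Theorems}

The lower bounds use a common subharmonic function. The maximum principles that we apply can be found in Ransford (1995). Let $G$ be the Green function of $\mathbb C\setminus[-1,1]$, defined by $G(\cosh z)=|\re z|$. It is continuous and subharmonic on $\mathbb C$, vanishes on $[-1,1]$, and satisfies
\[
G(z)\le\arsinh|z|\le\log(1+2|z|).
\]
Suppose that $B_i(T)\le\beta\le1$. With $h$ as in \eqref{h}, put
\[
U(w)=G\{h(-w^2)/\beta\}.
\]
Then $U$ is subharmonic away from the points $\pm a_j^{-1/2}$. It vanishes on the imaginary axis and tends to zero at infinity. Since $h(-1)=1$, we have $U(1)=A=\arcosh(1/\beta)$.

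For complex $t$, the triangle inequality gives $|Q(t)E_t[T]|\le Q(|t|)E_{|t|}|T|$ and $|R_i(t)|\ge R_i(|t|)$. As $|T|=T+2\max(-T,0)$, it follows that
\begin{equation}\label{grow}
|h(t)|\le1+\frac{Q(|t|)}{|Q(t)|}\left\{1+\beta+\frac{2N\nu(T)}{R_i(|t|)}\right\}.
\end{equation}

\subsection{Theorem \ref{t1}}

On the half-plane $\re w>0$, let
\[
W(w)=\sum_{j=1}^m\log\left|\frac{1+\sqrt{a_j}\,w}{1-\sqrt{a_j}\,w}\right|.
\]
The poles of $h$ are simple, so $U-W$ is bounded above near each $a_j^{-1/2}$ and extends subharmonically across it. It vanishes on the imaginary axis and at infinity. Thus $U\le W$. At $w=1$ this reads $A\le A^*$, which is the lower bound.

By the definition of $A^*$, we have $r^*(-1)=Q(-1)$, so $r^*$ is a residual for $i=1$. If $w$ is imaginary and $t=-w^2$, then $|1\pm\sqrt{a_j}\,w|^2=1+a_jt$. Hence $|r^*(t)|\le Q(t)/\cosh A^*$ for $t>0$. \qed

\subsection{Theorem \ref{t2}}

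Let $\re w=Y$ and $t=-w^2$. Then
\[
\frac{|1+a_jt|^2}{(1+a_j|t|)^2}=1-\frac{4a_jY^2}{(1+a_j|w|^2)^2}\ge\left(\frac{1-a_jY^2}{1+a_jY^2}\right)^2,
\]
so that
\begin{equation}\label{line}
Q(|t|)/|Q(t)|\le\Xi(Y).
\end{equation}
The function $U$ is bounded and subharmonic on the strip $0\le\re w\le Y$.

If $T\ge0$, then \eqref{grow}, \eqref{line}, and the three-lines theorem give
\[
A=U(1)\le\frac1Y\arsinh\frac{1+(1+\beta)\Xi(Y)}\beta .
\]
This is (i).

For (ii), note that $N/R_i(\tau)\le i3^i\tau$ for $\tau\ge1$. The subharmonic function $U(w)-2\log|1+w/Y|$ is bounded above on the strip and is non-positive on the imaginary axis. On $\re w=Y$, \eqref{grow} and \eqref{line} show that it is at most
\[
H=\log[C\{1+\nu(T)\}Y^2\Xi(Y)/\beta].
\]
Therefore $A-2\log(1+1/Y)\le H/Y$. This gives $YA-2\le H$, which is (ii). \qed

\subsection{Theorem \ref{t3}}

{\it Lower bounds.} Since $\log\Xi(Y)=2\sum_j\artanh(a_jY^2)$,
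\begin{equation}\label{Xi}
\log\Xi(Y)\sim2LY^2\qquad\text{whenever }a_mY^2\to0 .
\end{equation}
Theorem \ref{t2} (i) with $Y=2$ gives $2\sinh A\le3\Xi(2)$. Hence $1/\beta\le1+\sinh A\le3\Xi(2)$, and
\[
\beta_i^+\ge\tfrac13\exp\{-(8+o(1))L\}.
\]
As $8L\sim4n^2/N$, this proves the lower bound in (ii) and the second claim in (i).

If $L\to0$, take $Y=L^{-1/2}\to\infty$. Then $a_mY^2=2/n\to0$ and $\Xi(Y)\to e^2$. Thus $\sinh(YA)/\cosh A$ is bounded, which forces $A\to0$ and $\beta\to1$.

\medskip
{\it Upper bound.} Let $L\to\infty$, and fix $\gamma\in(0,4)$ and $\varepsilon\in(0,1)$. Then $\eta\to0$ in Lemma \ref{l4}. Let $\pi$ be the polynomial of degree less than $i$ that interpolates $Q/V$ at $-y_1,\ldots,-y_i$. For large $n$, $r=V\pi$ is a residual. When $i=1$ it is \eqref{r1}, and $r(0)>0$.

We first bound $\pi$, using $Q(-x)/V(-x)=Q_0(-x)/v(x)$. The factors of $\tilde F$ are displayed in \eqref{fac} below. For large $n$, the $j$th factor is positive at $w=-1$. On $[1,2]$ it is at least one and has derivative at most $Ca_j$. Consequently,
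\[
v(1+2/L)\le\tilde F(1+1/L)\le C\tilde F(1)\le2Cv(1).
\]
Let $1\le x\le y_i\le1+1/L$ and $0\le l<i$. Since $v$ has non-negative coefficients,
\[
v(x)\ge v(1),\qquad 0\le v^{(l)}(x)\le l!\,L^lv(x+1/L)\le CL^lv(1).
\]
Also $|Q_0^{(l)}(-x)|\le L^l$. Hence the $l$th derivative of $Q_0(-x)/v(x)$ is at most $CL^l/v(1)$ in modulus. Similarly, $|Q^{(l)}(-x)|\le(2L)^lQ(-x)\le(2L)^le^{-L}$. The polynomial $r^0$ interpolates $Q$ at the same points as $\pi$ interpolates $Q/V$. Newton's interpolation formula and Lemma \ref{l4} (iii) now give, for all $t\in\mathbb C$,
\[
|\pi(t)|\le C\{L(1+|t|)\}^{i-1}e^{-2\gamma L_1},\qquad |r^0(t)|\le C\{L(1+|t|)\}^{i-1}e^{-L}.
\]

By Lemma \ref{l4} (i) and \eqref{Q0},
\[
B_i(T_r)\le\sup_{t>0}\frac{|\pi(t)|}{Q_0(t)}\le CL^{i-1}e^{-2\gamma L_1}=\exp[-\{2\gamma(1-\varepsilon^2)+o(1)\}L].
\]
By Lemma \ref{l4} (ii) and \eqref{Q0}, condition \eqref{H} holds with
\[
\delta=CL^{i-1}\left[\exp\left\{-2\gamma L_1+\frac{\gamma^2L_1}{2(1-\eta)}\right\}+e^{-L}\right].
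\]
Because $\gamma<4$, this is exponentially small in $L$.

Finally, let $\gamma\uparrow4$ and $\varepsilon\downarrow0$ sufficiently slowly with $n$. We obtain residuals with $B_i(T_r)\le e^{-(8+o(1))L}$ and $\delta L^{i+1}\to0$. Lemma \ref{l3} (ii) completes the proof. \qed

\subsection{Theorem \ref{t4}}

If $B_i(T)\le1$, then $E[T]\ge0$ and $\max(-T,0)\le|T-E[T]|$. The three quantities in the theorem are therefore listed in increasing order. It suffices to bound the first from below and the last from above. The assumptions give
\[
J\asymp A^2/L,\qquad A\ge c,\qquad L\le CJ,\qquad a_mA^2/L^2\asymp(A/A^*)^2\to0 .
\]

For the lower bound, take $Y=A/(4L)$. For large $n$ we have $2<Y\le CJ$, and $a_mY^2\to0$. Theorem \ref{t2} (ii), \eqref{Xi}, and $\beta\ge e^{-A}$ yield
\[
\log\{1+\nu(T)\}\ge-A+\frac{A^2}{4L}-(1+o(1))\frac{A^2}{8L}-O(\log J)=(1+o(1))J.
\]

For the upper bound, fix $\varepsilon$ and use \eqref{r1} with $\gamma=A/(2L_1)$, so that $\eta\to0$. By Lemma \ref{l4} (iii),
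\[
0<\frac{Q(-1)}{V(-1)}=\frac{Q_0(-1)}{v(1)}\le\frac1{\cosh A}=\beta.
\]
Thus $B_1(T_r)\le\beta$ by Lemma \ref{l4} (i). Here $r^0=Q(-1)\in(0,1)$. By Lemma \ref{l4} (ii) and \eqref{Q0}, condition \eqref{H} holds with
\[
\delta=C\left[\beta\exp\left\{\frac{A^2}{8L_1(1-\eta)}\right\}+1\right].
\]
Lemma \ref{l3} (i) and \eqref{sand} give $|T_r|\le N\{1+C\delta(1+L)\}$. Since $\beta\le2e^{-A}$,
\[
\log\frac{\max|T_r|}N\le\frac{A^2}{8L(1-\varepsilon^2)}-A+o(J).
\]
Letting $\varepsilon\downarrow0$ proves the theorem. \qed

\subsection{Theorem \ref{t5}}

Put
\[
\Psi_n(w)=\sum_{j=1}^m\log\frac{|1+\sqrt{a_j}\,w|^2}{1+a_j|w|^2}.
\]

(i) The integrand defining $\psi(x)$ is unimodal in $s$ and takes values in $[0,\log2]$. Its total variation is therefore at most $\log4$, and
\[
|\Psi_n(w)-m\psi(\sqrt{a_m}\,w)|\le\log4\qquad(w>0).
\]
It follows that $|r^*(t)|\le4e^{m\kappa}Q(|t|)/\cosh A^*$ for all complex $t$. Since $1+g\le n$ and $0<r^0\le e^{-L}$, condition \eqref{H} holds with $\delta=n(8e^{m\kappa-A^*}+e^{-L})$. This is exponentially small in $n$, because $\alpha(f)>\kappa$ and $L\sim fn/2$. As $r^*(0)>0$, Lemma \ref{l3} (ii) applies.

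(ii) Let $T\ge0$ and $B_1(T)\le\beta\le1$. By \eqref{grow}, $|h(t)|\le3Q(|t|)/|Q(t)|$. Also $1/\beta\le e^A\le e^{A^*}$. With $t=-w^2$, we obtain
\[
U(w)\le A^*+\log7+\log\frac{Q(|t|)}{|Q(t)|},\qquad\text{that is,}\qquad W-U\ge\Psi_n-A^*-\log7 .
\]
On $\re w>0$, the Riemann sums $\Psi_n/n$ converge locally uniformly to a continuous function, which equals $\psi(\sqrt f\,w)$ for $w>0$. Since $\kappa>\alpha(f)$, there is a fixed closed disc $\mathscr D$ in this half-plane on which $W-U\ge cn$ for large $n$. We may assume that $1\notin\mathscr D$.

By Appendix B.1, $W-U$ is non-negative and superharmonic on the half-plane. Hence
\[
A^*-A=(W-U)(1)\ge c\,\omega n,
\]
where $\omega>0$ is the harmonic measure of $\partial\mathscr D$, seen from $1$, in the half-plane with $\mathscr D$ removed. Therefore $\beta\ge e^{-A}\ge e^{c\omega n}\beta_1/2$. \qed

\subsection{Remark \ref{rem}}

Suppose that $0\le T\le N$ and $|E_t[T]-R_1|\le\beta N$ for $K^{-1}\le t\le K$. Let $h(t)=1-(1+t)E_t[T]/N$. The function $h(-w^2)/(1+w)^2$ is bounded and analytic on $0\le\re w\le2$, and equals $1/4$ at $w=1$. On the imaginary axis its modulus is $|E_t[T]-R_1|/N\le1$. On $\re w=2$ its modulus is at most $2\Xi(2)$, by \eqref{line}.

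Let $\omega_K$ be the harmonic measure in this strip, seen from $1$, of $\{\re w=0,\ K^{-1}\le|w|^2\le K\}$. Then
\[
1/4\le\beta^{\omega_K}\{2\Xi(2)\}^{1/2}.
\]
By \eqref{Xi}, $\log(1/\beta)\le(2/\omega_K+o(1))n^2/N$. Since $\omega_K\uparrow1/2$ as $K\to\infty$, the claim follows. \qed

\section{Proof of Lemmas}

\subsection{Lemma \ref{l1}}

Darroch (1964) proved that every mode of a sum of independent Bernoulli variables differs from the mean by at most one. At $t=\tau_d$, both $d-1$ and $d$ are modes of $D$. This gives (i).

By Chebyshev's inequality, some set of at most $4\sqrt g+1$ integers carries probability at least $3/4$. A mode therefore has probability at least $1/(6\sqrt{1+g})$. This gives (ii).

For (iii), the interval $\tau_1\le t\le\tau_m$ corresponds to $(\sum_{j\le m}1/j)^{-1}\le\theta\le\sum_{j\le m}j$. We claim that $g\ge2/9$ there. If $\theta\le1$, then $g\ge\sum_j\theta/(4j)\ge1/4$. If $\theta\ge m$, then $g\ge\sum_jj/(4\theta)\ge1/4$. Otherwise, the term $j=\lceil\theta\rceil$ alone is at least $2/9$. By (i) and \eqref{mu}, $\frac29\log(\tau_{d+1}/\tau_d)\le2$. \qed

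\subsection{Lemma \ref{l2}}

In terms of divided differences, $p^0(t)=Q[-y_1,\ldots,-y_i,t]$. Thus $p^0_d=Q[-y_1,\ldots,-y_i,0,\ldots,0]$, with $d+1$ zeros. Put $s=d+i$. The Hermite--Genocchi formula gives
\[
p_d^0=\frac1{s!}E\Big[Q^{(s)}\Big(-\sum_{l=1}^iy_lX_l\Big)\Big],
\]
where $(X_1,\ldots,X_{s+1})$ is uniform on the probability simplex. The sum $X=X_1+\cdots+X_i$ has the Beta$(i,d+1)$ distribution.

By Rolle's theorem, $Q^{(s)}(t)/s!=q_s\prod_j(1+a_j't)$ with $0<a_j'\le a_m$. Moreover, $\sum_ja_j'=\Lambda_s$, where $\Lambda_s=(s+1)/\tau_{s+1}$. Since $a_j'y_i\le1$, we have
\[
1-a_j'\sum_{l=1}^iy_lX_l\ge1-a_j'y_iX\ge(1-X)^{a_j'y_i}.
\]
Hence
\[
p_d^0\ge q_sE[(1-X)^{y_i\Lambda_s}]=q_s\prod_{l=1}^i\frac{d+l}{d+l+y_i\Lambda_s}.
\]
Log-concavity of $d!\,q_d$ gives $\Lambda_s\le\Lambda_{d+l-1}=(d+l)/\tau_{d+l}$. Using $q_s\prod_l\tau_{d+l}=q_d$, we obtain
\begin{equation}\label{p0}
p_d^0\ge q_d\prod_{l=1}^i(\tau_{d+l}+y_i)^{-1}.
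\end{equation}
The first claim follows from Lemma \ref{l1} (iii).

For $i=1$, \eqref{p0} and $u_m=0$ give the lower bound in \eqref{sand}. Comparing coefficients in $Q=(1+t)p^0+Q(-1)$ gives $u_0=1-Q(-1)\le1$ and $u_d=1-\tau_du_{d-1}$ for $d\ge1$. The lower bound for $u_{d-1}$ thus yields the upper bound for $u_d$. \qed

\subsection{Lemma \ref{l3}}

{\it Coefficients.} Let $\rho=1/\{4(1+L)\}$. The assumptions ensure that $y_i-1\le\rho/2$. If $|t+1|\ge\rho$, then $|t+y_l|\ge|t+1|/2\ge\rho(1+|t|)/6$. For such $t$, the polynomial $p-p^0=(r^0-r)/\Pi$ satisfies
\[
|p(t)-p^0(t)|\le C\delta(1+L)^i\,\Phi(|t|),\qquad \Phi(\tau)=\frac{Q(\tau)}{\{1+g(\tau)\}(1+\tau)^i}.
\]
On $[1-\rho,1+\rho]$ we have $|(\log\Phi)'|\le L+2+i$, so $\Phi$ varies there by a bounded factor. By the maximum principle, the same bound holds for $|t+1|<\rho$, with a larger $C$.

Apply Cauchy's inequality on the circle $|t|=\tau=\tau_{d+1}$. With Lemma \ref{l1} (ii), it gives
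\[
|p_d-p_d^0|\le\frac{C\delta(1+L)^iq_d}{(1+\tau)^i\sqrt{1+g(\tau)}}.
\]
Lemma \ref{l2} now yields (i).

\medskip
{\it Range.} Under the assumptions of (ii), part (i) gives $p_d=(1+o(1/L))p^0_d$ uniformly in $d$. Thus $T_r\ge0$ for large $n$. Let $i=1$. For $d\ge1$ we have $u_d\le1/(1+\tau_1)=L/(1+L)$, so $T_r\le N$ on $\{D\ge1\}$ for large $n$. On $\{D=0\}$, $T_r=N\{1-r(0)\}\le N$.

\medskip
{\it Efficiency.} Take a sequence of values of $t$ with $g=g(t)\to\infty$, and put
\[
Z=\frac{(1+t)^2}t\left(\frac{T_r}N-\frac1{1+t}\right),\qquad Z_0=\frac{(1+t)^2}t\left(u_D-\frac1{1+t}\right).
\]
Since $\theta\,\partial_\theta R_1=Nt/(1+t)^2$, we must show that $gE[Z^2]\to1$. By \eqref{mu}, $1+1/t\le1+L$ for large $n$. Part (i) and $\delta L^2\to0$ therefore give
\begin{equation}\label{ZZ}
|Z-Z_0|\le o(1)\,\frac{(1+t)u_D}{\sqrt{1+g(\tau_{D+1})}}\quad\text{for }D<m,
\end{equation}
and $Z=Z_0$ for $D=m$.

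Let $\mathscr G=\{|D-\mu|\le g^{2/3}\}$. Bernstein's inequality gives $P(\mathscr G^c)\le2\exp(-cg^{1/3})$. By \eqref{mu}, we have $1\le D<m$ on $\mathscr G$ for large $n$, and $\mu(te^x)-\mu(t)=gx\{1+O(x)\}$ for $|x|\le1$. Lemma \ref{l1} (i) then shows that, uniformly on $\mathscr G$ and for $d\in\{D,D+1\}$,
\[
\log\frac{\tau_d}t=(1+o(1))\frac{D-\mu}g+O(1/g)=o(1).
\]
In particular, $g(\tau_{D+1})\sim g$ and $(1+t)u_D\to1$ on $\mathscr G$. From \eqref{sand} and \eqref{ZZ},
\[
Z=-(1+o(1))\frac{D-\mu}g+o(g^{-1/2})\qquad\text{uniformly on }\mathscr G .
\]
As $E[(D-\mu)^4]\le3g^2+g$, it follows that $gE[Z^2;\mathscr G]\to1$. By the Cauchy--Schwarz inequality, it remains to show that $E[Z^4]=O(1)$.

Let $\hat\tau=\tau_{\max(D,1)}$. For $0<\tau<\infty$,
\[
\frac{(1+t)^2}t\left|\frac1{1+\tau}-\frac1{1+t}\right|\le\max\left(\frac\tau t,\frac t\tau\right).
\]
At $\tau=0$ the left-hand side is $1+t\le1+t/\tau_1$, and at $\tau=\infty$ it is $1+1/t\le1+\tau_m/t$. Also $(1+t)u_D\le1+t/\hat\tau$. Hence \eqref{sand}, \eqref{ZZ}, and Lemma \ref{l1} (iii) give
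\[
|Z|\le C(\hat\tau/t+t/\hat\tau).
\]
We have $\tau_dP(D=d)=tP(D=d-1)$. By Lemma \ref{l1} (iii), with $\hat\tau$ evaluated at $D=d$,
\begin{align*}
(\hat\tau/t)^4P(D=d)&\le CP(D=d-4)\qquad(d\ge4),\\
(t/\hat\tau)^4P(D=d)&\le CP(D=d+4)\qquad(d\le m-4).
\end{align*}
Finally, $g\le\mu\le m-g$ and Lemma \ref{l1} (i) give $\tau_3\le t\le\tau_{m-3}$ for large $n$. Thus $\hat\tau/t\le1$ for $d\le3$, and $t/\hat\tau\le1$ for $d\ge m-3$. Summing over $d$ proves that $E[Z^4]=O(1)$. \qed

\subsection{Lemma \ref{l4}}

Fix $j$, and put $\zeta=\sqrt{a_j}\,w$, $\sigma=\gamma\sqrt{a_j}$, and $\chi=1-2\sigma^2\in[1-\eta,1]$. The $j$th factor of $F$ is $\phi=1+2\sigma\zeta-\chi\zeta^2$. With $x=\re\zeta$, direct expansion gives
\[
|\phi|^2=1+2|\zeta|^2+\chi^2|\zeta|^4-4\chi x^2+4\sigma x(1-\chi|\zeta|^2).
\]
Writing $s=2|x|/(1+|\zeta|^2)$, we obtain
\[
\frac{|\phi|^2}{(1+|\zeta|^2)^2}\le1+2\sigma s-\chi s^2\le1+\frac{\sigma^2}\chi\le\exp\frac{\gamma^2a_j}{1-\eta}.
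\]
Multiplying over $j>k$ proves (ii). If $t=-w^2\ge0$, then $s=0$, and the first inequality proves (i).

The $j$th factor of $\tilde F$ is
\begin{equation}\label{fac}
1+\frac{2\gamma a_jw+2\gamma^2a_j^2w^2}{1-a_jw^2}.
\end{equation}
Since $a_j\ge\gamma^2a_j^2$, its Taylor coefficients are at least those of
\[
1+\frac{2\gamma a_jw+2\gamma^2a_j^2w^2}{1-\gamma^2a_j^2w^2}=\frac{1+\gamma a_jw}{1-\gamma a_jw}=\exp\{2\artanh(\gamma a_jw)\}.
\]
These are in turn at least those of $e^{2\gamma a_jw}$. Hence $\tilde F(w)$ dominates $e^{2\gamma L_1w}$ coefficientwise, and its even part $v(w^2)$ dominates $\cosh(2\gamma L_1w)$. The series converge at $w=1$ because $a_m<1$. This proves (iii). \qed

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Borwein, P. and Erd\'elyi, T. (1995). {\it Polynomials and Polynomial Inequalities}. Springer.
\item Camerlenghi, F., Favaro, S., Naulet, Z. and Panero, F. (2019). Optimal disclosure risk assessment. arXiv:1902.05354.
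\item Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. {\it Ann. Math. Statist.} 35, 1317--1321.
\item Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. {\it Ann. Statist.} 51. arXiv:2006.00278.
\item Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. {\it Ann. Statist.} 17, 440--442.
\item Eriksson, E. (2026). The unseen species problem revisited. arXiv:2602.08769.
\item Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. {\it Theor. Popul. Biol.} 3, 87--112.
\item Hirose, M. Y. and Mano, S. (2021). Asymptotic moments matching to uniformly minimum variance unbiased estimation under Ewens sampling formula. arXiv:2105.11067.
\item Hoeffding, W. (1984). Range preserving unbiased estimators in the multinomial case. {\it J. Amer. Statist. Assoc.} 79, 712--714.
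\item Huillet, T. and Paroissin, C. (2008). Sampling from Dirichlet populations: estimating the number of species. arXiv:0809.4181.
\item Kingman, J. F. C. (1978). The representation of partition structures. {\it J. London Math. Soc.} 18, 374--380.
\item Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. {\it Proc. Conference on Learning Theory}.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.
\item Sirazhdinov, S. Kh. (1956). On estimators with minimum bias for a binomial distribution. {\it Theory Probab. Appl.} 1, 150--156.
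\item Tsukuda, K. (2017). Estimating the large mutation parameter of the Ewens sampling formula. {\it J. Appl. Probab.} 54, 42--54.
\item Watterson, G. A. (1974). The sampling theory of selectively neutral alleles. {\it Adv. Appl. Probab.} 6, 463--488.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Statist.} 47, 857--883.
\end{description}

\end{document}
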